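# ON THE VARIANCE OF METROPOLIZED HAMILTONIAN MONTE CARLO WITH SHORT TRAJECTORIES: A TWO-SIDED FORMULA AND VARIANCE REDUCTION AT FIXED MESH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Metropolized Hamiltonian Monte Carlo for a density $\pi\propto e^{-U}$ on $\mathbb R^d$, where $\|\nabla^2U\|\le L$ and the integration time $T$ is at most a small universal multiple of $L^{-1/2}$. We determine the stationary mean square error of the ergodic average, up to constant factors, for every square-integrable test function and every run length $k$. It is the error of the Langevin diffusion at time $kT^2$ plus an explicit holding-time term. No convexity, isoperimetric or tail condition is needed. The constants depend only on one measure of the leapfrog error. They are universal if $LT^2\sqrt d\le1$. They are also universal at step sizes $h\le L^{-1/2}d^{-1/4}$ for a class of smooth targets that includes logistic regression and a family of lattice models. As an application, we show that iterated finite-state control variates, with a holding-time correction and exactly evaluated integrals, reduce any finite asymptotic variance geometrically without refinement of the mesh.

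*Keywords:* Central limit theorem; Dirichlet form; jump chain; Langevin diffusion; Poisson equation

2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J22, 65C05

## 1. Introduction and main results

Suppose that $\pi(f)=\int f\,d\pi$ is estimated by averaging $f$ along a Metropolized Hamiltonian Monte Carlo (MHMC) chain. We would like to know how large the error is and how to remove it.

Su and Yao [20] proved a central limit theorem (CLT) for this average. They also showed that the finite-state control variates of Mijatović and Vogrinc [14] drive the asymptotic variance to zero as the mesh is refined. Their argument uses geometric ergodicity [8] and bounds the variance through the spectral gap. Such a bound needs conditions on the tails and treats all test functions alike. It can also be too large by a factor $e^{c\sqrt d}$, even for a Gaussian target (Remark 1.1). We replace it by a formula that has the right order for each test function.

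### 1.1. Metropolized Hamiltonian Monte Carlo and the Langevin diffusion

Let $H(x,v)=U(x)+|v|^2/2$, let $\gamma=\mathcal N(0,I_d)$, and put $\mu=\pi\otimes\gamma$. Fix a step size $h$ and a number of steps $K\ge1$, and set $T=Kh$. Starting from $z_0=z=(x,v)$, the leapfrog iterates $z_j=(x_j,v_j)$ are
$$x_{j+1}=x_j+hv_j-\tfrac{h^2}2F_j,\qquad v_{j+1}=v_j-\tfrac h2(F_j+F_{j+1}),\qquad F_j=\nabla U(x_j).$$
Write $\Phi(z)=z_K$ and $y=x_K$, and define
$$\Delta=H\circ\Phi-H,\qquad \alpha=\min\{1,e^{-\Delta}\},\qquad a(x)=\int\alpha(x,v)\,\gamma(dv).$$
From $x$, the MHMC chain $(X_i)$ draws $v\sim\gamma$ and moves to $y$ with probability $\alpha(x,v)$. Otherwise it stays at $x$. Its kernel $P$ is reversible with respect to $\pi$, and $1/a(x)$ is the mean holding time at $x$. The case $K=1$ is the Metropolis-adjusted Langevin algorithm (MALA).

Let $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t$. With both processes started from $\pi$, and with $\bar f=f-\pi(f)$, put
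$$M_k(f)=\mathbb E\Big(\frac1k\sum_{i=0}^{k-1}\bar f(X_i)\Big)^2,\qquad M^{\rm L}_\tau(f)=\mathbb E\Big(\frac1\tau\int_0^\tau\bar f(Y_t)\,dt\Big)^2 .$$
By reversibility, the asymptotic variances $\sigma^2_\pi(f)=\lim_k kM_k(f)$ and $\sigma^2_{\rm L}(f)=\lim_\tau\tau M^{\rm L}_\tau(f)$ exist in $[0,\infty]$.

For product targets, the diffusion limit of MALA and the scaling $h\asymp d^{-1/4}$ for MHMC go back to [19] and [3]. Warm-start mixing bounds under convexity or isoperimetry were obtained in [6, 22], with a step size that depends on the desired accuracy. See [4, 16] for recent accelerated mixing bounds. Spectral gaps, and hence worst-case variance bounds, are known for MALA with smaller or randomized steps [13, 17], and [24] transfers Poincaré inequalities from diffusions to Markov chains. These results do not give the order of the error for a given target and a given $f$.

The effect of holding times on the CLT was noted by Roberts [18]. Deligiannidis and Lee [7] showed that finiteness of $\pi(\bar f^2/a)$ characterizes finite asymptotic variance when the chain of accepted moves has a spectral gap. Our main task is to analyse that chain for MHMC, whether or not it has a gap.

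### 1.2. Main results

Throughout, $c_0>0$ is a sufficiently small universal constant. The letter $C$ denotes universal constants that do not depend on the choice of $c_0$, and $C_\theta$ denotes constants of the form $\exp\{C(1+\theta^2)\}$. Both may change from line to line.

**Assumption 1.1.** *$U\in C^2(\mathbb R^d)$, $\|\nabla^2U\|\le L$ everywhere, and $LT^2\le c_0$.*

Let $\Theta(z)=(y^\circ,v^\circ)$ be the exact Hamiltonian flow at time $T$, and let $D=(T\nabla_x,\nabla_v)$. We measure the leapfrog error by
$$\mathfrak e^2=T^{-2}|y-y^\circ|^2+|v_K-v^\circ|^2+|D\Delta|^2 .$$
Call $\theta\ge0$ *admissible* if
$$\mu(\mathfrak e^2\psi^2)\le\theta^2\mu(\psi^2)+c_0\,\mu(|D\psi|^2)\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^{2d}).\tag{1.1}$$
Thus $\theta$ bounds a local root mean square of $\mathfrak e$. An admissible value always exists.

**Proposition 1.1.** *Let Assumption 1.1 hold.*

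(i) *The value $\theta=CLT^2\sqrt d$ is admissible.*

(ii) *Suppose in addition that*
$$U(x)=\tfrac12x^\top\Sigma x+b^\top x+\sum_{i=1}^n u_i(A_ix),\tag{1.2}$$
*where $\Sigma$ is symmetric with $\|\Sigma\|\le L$, the $A_i$ are $m\times d$ matrices with $\sum_iA_i^\top A_i\preceq I_d$, and $u_i\in C^4(\mathbb R^m)$ satisfy $\|\nabla^ju_i\|\le L^{j/2}$ for $j=2,3,4$. Then $\theta=CmLh^2\sqrt d$ is admissible.*

**Theorem 1.1.** (Mean square error.) *Let Assumption 1.1 hold and let $\theta$ be admissible. For every $f\in L^2(\pi)$ and every $k\ge1$,*
$$C_\theta^{-1}M_k(f)\ \le\ M^{\rm L}_{kT^2}(f)+\pi\Big(\frac{\bar f^2}{1+ka}\Big)\ \le\ C_\theta M_k(f).$$

**Corollary 1.1.** (Asymptotic variance and CLT.) *Under the same assumptions, the following holds in $[0,\infty]$:*
$$C_\theta^{-1}\sigma_\pi^2(f)\ \le\ \frac{\sigma^2_{\rm L}(f)}{T^2}+\pi\Big(\frac{\bar f^2}{a}\Big)\ \le\ C_\theta\,\sigma_\pi^2(f).\tag{1.3}$$
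*Moreover $\pi(\bar f^2)\le\pi(\bar f^2/a)\le C_\theta\,\pi(\bar f^4)^{1/2}$. Whenever the middle expression in (1.3) is finite, the stationary chain satisfies $k^{-1/2}\sum_{i<k}\bar f(X_i)\Rightarrow\mathcal N(0,\sigma^2_\pi(f))$.*

**Remark 1.1.** Take $\pi=\gamma$, $T^2=c_0$ and $K=\lceil d^{1/4}\rceil$. Proposition 1.1(ii) and Corollary 1.1 bound $\sigma_\pi^2(f)$ by a universal multiple of $\pi(\bar f^4)^{1/2}$. On the other hand, at $x=0$ we have $y=sv$ with $s\ge T/2$, and $\Delta=h^2|y|^2/8$ by (2.1) below. Hence $a(0)=(1+h^2s^2/4)^{-d/2}\le e^{-c\sqrt d}$ for some $c>0$. Indicators of small balls show that the spectral gap is at most $a(0)$; compare [12]. So the holding term cannot be replaced by $\pi(\bar f^2)$, and (1.3) does not follow from a gap estimate.

We turn to variance reduction. For an integer $\ell\ge1$, let $\mathbb G_\ell=(G_i)$ be the finite partition formed by the cubes of the grid $T\mathbb Z^d$ inside $[-\ell T,\ell T)^d$, together with the complement of that box. Put $Q_{ij}=\mathbb P_\pi(X_1\in G_j\mid X_0\in G_i)$.

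Start from $\tilde f_0=0$. Given $\tilde f_n$, set
$$g_n=f+P\tilde f_n-\tilde f_n,\qquad r_n=g_n-\pi(f).$$
On a partition $\mathbb G_{\ell_n}$, solve the finite Poisson equation $(I-Q)\hat r_n=(\pi(r_n\mid G_i))_i$. Regard $\hat r_n$ as a step function and update
$$\tilde f_{n+1}=\tilde f_n+\tfrac14\big(\hat r_n+r_n/a\big).$$

**Theorem 1.2.** (Variance reduction at fixed mesh.) *Let Assumption 1.1 hold, let $\theta$ be admissible, and let $f\in L^2(\pi)$ have $\sigma^2_\pi(f)<\infty$. If each $\ell_n$ is chosen large enough, then $\pi(g_n)=\pi(f)$ and*
$$\sigma_\pi^2(g_n)\le C_\theta\,(1-C_\theta^{-1})^n\,\sigma_\pi^2(f),\qquad n\ge0 .$$

The side of the cubes stays equal to $T$, and the rate does not involve the spectral gap. As in [20, Theorem 1.2], the integrals defining the scheme are taken to be exact. Here they include cell averages, which replace the representative points of [14, 20]. Integrals against $\pi$ enter $\tilde f_n$ only through finitely many coefficients, and $\pi(g_n)=\pi(f)$ for any values of those coefficients.

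Section 2 contains estimates for the integrator and the acceptance probability. Section 3 identifies the Dirichlet form of MHMC up to constants, and Section 4 deduces the main results. Examples and a discussion follow in Sections 5 and 6. Proposition 1.1 is proved in Appendix A.

### 1.3. Notation

Norms of matrices and tensors are operator norms unless marked HS (Hilbert–Schmidt). Replacing $U(x)$ by $U(Tx)$, **we assume in all proofs that**
$$T=1,\qquad h=1/K,\qquad D=\nabla,\qquad\|\nabla^2U\|\le\varepsilon\le c_0,$$
where $\varepsilon$ is the original $LT^2$. Diffusion time $k$ in the new units is time $kT^2$ in the old ones.

For a measure $\lambda$ with positive continuous density, $H^1(\lambda)$ consists of the functions that lie in $L^2(\lambda)$ together with their weak gradients. By truncation and mollification, $C_c^\infty$ is dense in it. Inequalities such as (1.1) therefore extend to $H^1$ by Fatou's lemma.

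Let $\mathcal Lu=-\operatorname{tr}\nabla^2u+\nabla U\cdot\nabla u$ be the self-adjoint operator of the form $\pi(|\nabla u|^2)$ on $H^1(\pi)$. Since $\nabla U$ grows at most linearly, truncation and mollification also show that $C_c^\infty$ is a core for $\mathcal L$.

## 2. Properties of HMC

Put $R(x;p)=\nabla U(x+p)-\nabla U(x)-\nabla^2U(x)p$ and $\Delta_n=H(z_n)-H(z)$. With $p=(x_{j+1}-x_j)/h$ we have $v_j=p+hF_j/2$ and $v_{j+1}=p-hF_{j+1}/2$. Hence
$$\Delta_n=\sum_{j<n}\Big[U(x_{j+1})-U(x_j)-\tfrac12(F_j+F_{j+1})\cdot(x_{j+1}-x_j)\Big]+\tfrac{h^2}8\big(|F_n|^2-|F_0|^2\big).\tag{2.1}$$

**Lemma 2.1.** *For $j\le K$, the maps $z\mapsto z_j$ and their inverses are $C$-Lipschitz. Moreover,*
$$\|\partial_xy-\partial_vy\|\le C\varepsilon,\qquad\mathfrak e\le C\varepsilon|\nabla H|.$$
*With $R_j^\pm=R(x_j;\pm hv_j-h^2F_j/2)$, we have for $1\le n\le K$*
$$|\nabla\Delta_n|\le C\Big(|R_0^+|+|R_n^-|+\varepsilon h^2(|F_0|+|F_n|)+\sum_{0<j<n}|R_j^+-R_j^-|\Big).\tag{2.2}$$

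*Proof.* Summing the recursion gives
$$x_j=x+jhv-h^2\Big(\tfrac j2F_0+\sum_{0<i<j}(j-i)F_i\Big),\qquad v_j=v-\tfrac h2\sum_{i<j}(F_i+F_{i+1}).$$
The weights of the $F_i$ in the first formula add up to $(jh)^2/2\le1/2$. Thus $\max_j\|\partial_zx_j\|\le\sqrt2+\frac\varepsilon2\max_j\|\partial_zx_j\|$. This gives the Lipschitz bound, and shows that $\partial_xy$ and $\partial_vy$ are both within $C\varepsilon$ of $I$. The inverse maps are obtained by reversing the momentum.

In the same way $\max_j|x_j-x|\le C|\nabla H(z)|$, so $|F_j-F_0|\le C\varepsilon|\nabla H(z)|$. Therefore $\Phi(z)$ is within $C\varepsilon|\nabla H(z)|$ of $(x+v-F_0/2,\ v-F_0)$. The integral form of Hamilton's equations gives the same bound for $\Theta(z)$.

Regard (2.1) as a function of $x_0,\dots,x_n$, and note that $x_{j\pm1}-x_j=\pm hv_j-h^2F_j/2$. The $j$th bracket has gradient $R_j^+/2$ in $x_j$ and $-R_{j+1}^-/2$ in $x_{j+1}$. The chain rule yields (2.2). Finally $|R_j^\pm|\le C\varepsilon h|\nabla H(z)|$, so $|\nabla\Delta|\le C\varepsilon|\nabla H|$. □

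Define the measures $\omega=\alpha\mu$ and $\nu=a\pi$. The map $\Phi$ followed by momentum reversal preserves $\omega$ and exchanges $x$ and $y$. In particular, both $x$ and $y$ have distribution $\nu$ under $\omega$.

Let $\mathbb E_x$ denote expectation in $v$ under $\alpha(x,v)\gamma(dv)/a(x)$, and put $\rho(x)^2=\mathbb E_x\mathfrak e^2$. By Lemma 2.1, $\rho$ is locally bounded and $\alpha,a$ are locally Lipschitz. Almost everywhere,
$$|\nabla\log\alpha|\le\mathfrak e,\qquad|\nabla\log a|=|\mathbb E_x\nabla_x\log\alpha|\le\rho .$$

**Lemma 2.2.** *For $\psi\in H^1(\omega)$ and $\varphi\in H^1(\pi)$,*
$$\omega(\mathfrak e^2\psi^2)+\omega(\rho^2\psi^2)\le C\theta^2\omega(\psi^2)+Cc_0\,\omega(|\nabla\psi|^2),\tag{2.3}$$
$$\pi(\rho^2\varphi^2)\le C\theta^2\pi(\varphi^2)+Cc_0\,\pi(|\nabla\varphi|^2).\tag{2.4}$$

*Proof.* It suffices to treat $\psi,\varphi\in C_c^\infty$. We have $|\nabla(\psi\sqrt\alpha)|^2\le\alpha(2|\nabla\psi|^2+\mathfrak e^2\psi^2/2)$. Apply (1.1) to $\psi\sqrt\alpha$ and absorb the last term. This bounds $\omega(\mathfrak e^2\psi^2)$ as claimed, and the bound extends to $H^1(\omega)$.

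Apply that bound to $\varphi(x)/\sqrt{a(x)}$. The result is
$$\pi(\rho^2\varphi^2)\le C\theta^2\pi(\varphi^2)+Cc_0\,\pi(2|\nabla\varphi|^2+\rho^2\varphi^2/2),$$
which gives (2.4) for small $c_0$. To bound $\omega(\rho^2\psi^2)$, apply (2.4) to $(\psi\sqrt\alpha)(\cdot,v)$, integrate against $\gamma(dv)$, and use the first bound again. □

The next lemma says that a function with a moderate gradient cannot concentrate where acceptance is poor.

**Lemma 2.3.** *For $\varphi\in H^1(\pi)$ and $t>0$,*
$$\pi(\varphi^2\mathbf 1_{a<e^{-t}})\le\frac Ct\big\{(1+\theta^2)\pi(\varphi^2)+\pi(|\nabla\varphi|^2)\big\}.\tag{2.5}$$
*Consequently,*
$$\pi(\varphi^2)\le C_\theta\{\nu(\varphi^2)+\pi(|\nabla\varphi|^2)\},\qquad\pi(a^{-2})\le C_\theta .\tag{2.6}$$

*Proof.* We use the HWI inequality of Otto and Villani [21, Corollary 20.13]. Since $\nabla^2H\succeq-I$, probability measures $\lambda_0,\lambda_1$ with compactly supported Lipschitz densities relative to $\mu$ satisfy
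$$\operatorname{Ent}(\lambda_0|\mu)-\operatorname{Ent}(\lambda_1|\mu)\le W_2(\lambda_0,\lambda_1)\sqrt{\mathcal I}+\tfrac12W_2(\lambda_0,\lambda_1)^2,\qquad\mathcal I=\lambda_0\Big(\Big|\nabla\log\frac{d\lambda_0}{d\mu}\Big|^2\Big).$$

Let $\psi$ be Lipschitz and compactly supported, with $\mu(\psi^2)=1$. Take $\lambda_0$ and $\lambda_1$ to be the images of $\psi^2\mu$ under $\Phi$ and $\Theta$. By volume preservation their densities are $(\psi^2e^\Delta)\circ\Phi^{-1}$ and $\psi^2\circ\Theta^{-1}$. The entropy difference is therefore $\mu(\Delta\psi^2)$. Also $W_2^2\le\mu(\mathfrak e^2\psi^2)$ and $\mathcal I\le C\mu(|\nabla\psi|^2+\mathfrak e^2\psi^2)$. Hence
$$\mu(\Delta\psi^2)\le C\mu(\mathfrak e^2\psi^2+|\nabla\psi|^2),$$
and by homogeneity the normalization of $\psi$ can be dropped.

Replace $\psi$ by $\psi\min(\Delta_+,1)$. Since $\Delta_+\le1+\Delta\min(\Delta_+,1)^2$, (1.1) gives
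$$\mu(\Delta_+\psi^2)\le C(1+\theta^2)\mu(\psi^2)+C\mu(|\nabla\psi|^2).$$
This extends to $H^1(\mu)$, so we may take $\psi=\varphi(x)$. Jensen's inequality gives $\log(1/a)\le\int\Delta_+\,d\gamma$, and (2.5) follows.

For (2.6), let $t$ be a large multiple of $1+\theta^2$. The first claim follows by splitting according to whether $a\ge e^{-t}$. For the second, take $\varphi=\min(1/a,n)$. Then $|\nabla\varphi|\le\rho\varphi$, and $\rho\in L^2(\pi)$ by (2.4). Applying (2.4) to $\varphi$ gives $\pi(|\nabla\varphi|^2)\le C\theta^2\pi(\varphi^2)$. Now (2.5) yields $\pi(\varphi^2)\le e^{2t}+\pi(\varphi^2)/2$, and we let $n\to\infty$. □

We also need a weighted gradient estimate of Agmon type.

**Lemma 2.4.** *For $u$ in the domain of $\mathcal L$,*
$$\pi(|\nabla u|^2/a)\le C_\theta\big\{\pi(|\nabla u|^2)+\pi((\mathcal Lu)^2/a)\big\}.$$

*Proof.* By monotone convergence we may replace $1/a$ by $w=\min(1/a,n)$. Since $w$ is bounded and $C_c^\infty$ is a core, we may then take $u\in C_c^\infty$.

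Put $p=\nabla u$, $\varphi=\sqrt w\,|p|$ and $S=\pi(w(\mathcal Lu)^2)$. Multiply the identity $\nabla\mathcal Lu=\mathcal Lp+\nabla^2U\,p$ by $wp$ and integrate by parts:
$$\pi(w\|\nabla^2u\|_{\rm HS}^2)=S-\pi(\mathcal Lu\,\nabla w\cdot p)-\pi(\nabla w\cdot\nabla^2u\,p)-\pi(w\,p\cdot\nabla^2U\,p).$$
As $|\nabla w|\le\rho w$, Young's inequality gives
$$\pi(w\|\nabla^2u\|_{\rm HS}^2)\le3S+2\pi(\rho^2\varphi^2)+2\pi(\varphi^2).$$
Also $|\nabla\varphi|^2\le2w\|\nabla^2u\|^2_{\rm HS}+\rho^2\varphi^2/2$. Using (2.4) and absorbing the term with $c_0$, we obtain
$$\pi(|\nabla\varphi|^2)\le CS+C(1+\theta^2)\pi(\varphi^2).$$
With $t$ a large multiple of $1+\theta^2$, (2.5) now gives $\pi(\varphi^2)\le e^t\pi(|p|^2)+\pi(\varphi^2)/2+S$. □

## 3. The Dirichlet form of MHMC

The kernel of accepted moves, $Jg(x)=\mathbb E_xg(y)$, is a self-adjoint contraction on $L^2(\nu)$, and $I-P=a(I-J)$. For $s=\pm1$ and $g\in L^2(\nu)$, put
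$$\mathcal E_s(g)=\tfrac12\,\omega\big((g(y)-sg(x))^2\big)=\langle g,(I-sJ)g\rangle_\nu\le2\nu(g^2).$$
On $L^2(\pi)$, $\mathcal E:=\mathcal E_1$ is the Dirichlet form of $P$. Define
$$\mathcal K(g)=\min_{u\in H^1(\pi)}\big\{\pi(|\nabla u|^2)+\nu((g-u)^2)\big\}.$$
The minimum is attained because of (2.6). The function $\mathcal K^{1/2}$ is a seminorm, bounded by the norm of $L^2(\nu)$.

**Proposition 3.1.** *For $g\in L^2(\nu)$ and $s=\pm1$,*
$$\mathcal K(g)\le C_\theta\,\mathcal E_s(g),\qquad\mathcal E(g)\le C_\theta\,\mathcal K(g).$$

*Proof.* In this proof $\|\cdot\|$ refers to $L^2(\nu)$.

*Step 1: one accepted move contracts gradients, up to an energy term.* We show that, with $\delta=1/12$ and $M=C(1+\theta)$,
$$\|\nabla Jg\|\le M\,\mathcal E_s(g)^{1/2}+\delta\|\nabla g\|,\qquad g\in H^1(\nu).\tag{3.1}$$
The idea of trading position derivatives for momentum derivatives is used for the exact flow in [15].

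By density we may take $g\in C_c^\infty$. Put $G(x,v)=g(y)$ and $G_0=G-Jg(x)$. Differentiation in $x$ and Gaussian integration by parts in $v$ give, respectively,
$$\nabla Jg=\mathbb E_x\nabla_xG+\mathbb E_x[G_0\nabla_x\log\alpha],\qquad\mathbb E_x\nabla_vG=\mathbb E_x[G_0(v-\nabla_v\log\alpha)].$$
By Lemma 2.1, $|\nabla_xG-\nabla_vG|\le C\varepsilon|\nabla g(y)|$. For a unit vector $\xi$, another integration by parts gives
$$\mathbb E_x(\xi\cdot v)^2=1+\mathbb E_x[(\xi\cdot v)(\xi\cdot\nabla_v\log\alpha)],$$
so $\mathbb E_x(\xi\cdot v)^2\le2+\rho^2$. By the Cauchy–Schwarz inequality,
$$|\nabla Jg|^2\le C(1+\rho^2)\,\mathbb E_xG_0^2+C\varepsilon^2J(|\nabla g|^2).$$

Let $\psi=g(y)-sg(x)$. Then $\mathbb E_xG_0^2\le\mathbb E_x\psi^2$, $\omega(\psi^2)=2\mathcal E_s(g)$, and $\omega(|\nabla\psi|^2)\le C\|\nabla g\|^2$. Integrating against $\nu$ and using (2.3), we get
$$\|\nabla Jg\|^2\le C(1+\theta^2)\mathcal E_s(g)+Cc_0\|\nabla g\|^2 .$$
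This proves (3.1) for small $c_0$.

*Step 2: a spectral splitting.* We use self-adjointness to pass from gradients to $L^2$, as in Lax's argument for symmetrizable operators [10].

Let $\Lambda\ge0$ be the self-adjoint operator on $L^2(\nu)$ with domain $H^1(\nu)$ and $\|\Lambda g\|=\delta(\sqrt2M)^{-1}\|\nabla g\|$. Then (3.1) reads
$$\|\Lambda Jg\|\le\delta(\mathcal E_s(g)/2)^{1/2}+\delta\|\Lambda g\|\le\delta\|g\|+\delta\|\Lambda g\|.\tag{3.2}$$
Let $\Pi=\mathbf 1_{(1,\infty)}(\Lambda)$. If $g=\Pi g\in H^1(\nu)$, then $\|g\|\le\|\Lambda g\|$, so $\|\Lambda\Pi Jg\|\le2\delta\|\Lambda g\|$. Iteration gives
$$\|(\Pi J\Pi)^ng\|\le(2\delta)^n\|\Lambda g\|,\qquad n\ge1.$$
The spectral measure of $g$ for the self-adjoint operator $\Pi J\Pi$ is thus supported in $[-2\delta,2\delta]$. Such $g$ are dense in the range of $\Pi$, so $\|\Pi J\Pi\|\le2\delta$.

If $\Pi g=0$, then (3.2) gives $\|\Pi Jg\|\le\|\Lambda Jg\|\le2\delta\|g\|$. Taking adjoints, $\|(I-\Pi)J\Pi\|\le2\delta$. Hence $\|J\Pi\|\le4\delta$.

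Now let $g\in L^2(\nu)$ be arbitrary. Put $g_1=\Pi g$, $g_0=g-g_1$ and $\Gamma=\min(\Lambda,1)$, so that $\|\Gamma g\|^2=\|g_1\|^2+\|\Lambda g_0\|^2$. We have
$$\|g-sJg\|^2\le2\mathcal E_s(g),\qquad\mathcal E_s(g_0)^{1/2}\le\mathcal E_s(g)^{1/2}+\sqrt2\|g_1\|.$$
Together with (3.2), these give
$$\|\Gamma g\|\le\|g-sJg\|+\|Jg_1\|+\|\Lambda Jg_0\|\le2\mathcal E_s(g)^{1/2}+6\delta\|\Gamma g\|.$$
Since $6\delta=1/2$, it follows that
$$\nu(g_1^2)+\nu(|\nabla g_0|^2)\le C(1+\theta^2)\,\mathcal E_s(g).\tag{3.3}$$

*Step 3: removal of the weight $a$ from the gradient.* Let $\varphi\in C_c^\infty$ and let $u$ attain $\mathcal K(\varphi)$. The Euler equation says that $u$ is in the domain of $\mathcal L$, with $\mathcal Lu=a(\varphi-u)$. Lemma 2.4 then gives $\pi(|\nabla u|^2/a)\le C_\theta\mathcal K(\varphi)$. Testing the equation against $\varphi-u$ gives
$$\mathcal K(\varphi)=\pi(\nabla u\cdot\nabla\varphi)\le\pi(|\nabla u|^2/a)^{1/2}\,\nu(|\nabla\varphi|^2)^{1/2}.$$
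Thus $\mathcal K(\varphi)\le C_\theta\,\nu(|\nabla\varphi|^2)$, and this extends to $H^1(\nu)$ by density. By (3.3),
$$\mathcal K(g)\le2\mathcal K(g_0)+2\nu(g_1^2)\le C_\theta\mathcal E_s(g).$$

*Step 4: the upper bound.* Since $\mathcal E(g)\le2\mathcal E(u)+4\nu((g-u)^2)$, it suffices to prove $\mathcal E(u)\le C_\theta\pi(|\nabla u|^2)$ for $u\in C_c^\infty$.

Put $\psi=u(y)-u(x)$ and let $t$ be a large multiple of $1+\theta^2$. By (2.3),
$$\omega(\psi^2\mathbf 1_{\mathfrak e^2>t})\le\tfrac12\omega(\psi^2)+C\pi(|\nabla u|^2).\tag{3.4}$$

For independent $X\sim\pi$ and $\xi\sim\gamma$, define
$$\hat u(\zeta)=\mathbb E[u(X)\mid X+\xi=\zeta],\qquad u^*(x)=\mathbb E\,\hat u(x+\xi),\qquad V(x)=\mathbb E(\hat u(x+\xi)-u(x))^2 .$$
The conditional law of $X$ has potential $U(x)+|x-\zeta|^2/2$, whose Hessian is at least $I/2$. Its Poincaré constant is at most $2$ by the Bakry–Émery criterion [2]. Hence
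$$\pi(V)=\mathbb E\operatorname{Var}(u(X)\mid X+\xi)\le2\pi(|\nabla u|^2).$$
The likelihood ratio of $\mathcal N(x',I)$ to $\mathcal N(x,I)$ has second moment $e^{|x'-x|^2}$. By the Cauchy–Schwarz inequality,
$$(u^*(x')-u(x))^2\le e^{|x'-x|^2}V(x)\qquad\text{for all }x,x'.$$
Pass from $u(y)$ to $u(x)$ through $u^*(y)$ and $u(y^\circ)$. On $\{\mathfrak e^2\le t\}$ this gives
$$\psi^2\le3\big\{V(y)+e^tV(y^\circ)+(u(y^\circ)-u(x))^2\big\}.$$
Under $\omega$, the point $y$ has distribution $\nu\le\pi$. For the other two terms we use $\omega\le\mu$ and the invariance of $\mu$ under the exact flow $(x(\tau),v(\tau))$. Thus $\mu(V(y^\circ))=\pi(V)$ and
$$\mu\big((u(y^\circ)-u(x))^2\big)\le\int_0^1\mu\big((v(\tau)\cdot\nabla u(x(\tau)))^2\big)\,d\tau=\pi(|\nabla u|^2).$$
Combining these bounds with (3.4) completes the proof. □

We record two consequences. First, $\mathcal E(g)=0$ forces $\mathcal K(g)=0$, so $g$ is constant. The chain is therefore ergodic. Second, for $g\in L^2(\pi)$,
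$$\langle g,(I+P)g\rangle_\pi=\mathcal E_{-1}(g)+2\pi((1-a)g^2)\ge C_\theta^{-1}\langle g,(I-P)g\rangle_\pi .$$
Hence
$$\operatorname{Spec}(P)\subset[-1+C_\theta^{-1},\,1].\tag{3.5}$$

## 4. Proofs of main results

We write $\asymp$ for equality up to factors $C_\theta$.

*Proof of Theorem* 1.1. Assume $\pi(f)=0$, and let $\zeta_f$ be the spectral measure of $f$ for $P$. Then
$$M_k(f)=\int\phi_k\,d\zeta_f,\qquad\phi_k(t)=k^{-2}\sum_{0\le i,j<k}t^{|i-j|}.$$
For $0\le t\le1$,
$$\frac1{2(1+k(1-t))}\le\frac1{2k}\sum_{j<k}t^j\le\phi_k(t)\le\min\Big\{1,\frac2{k(1-t)}\Big\}\le\frac3{1+k(1-t)}.$$
For $-1<t<0$, the eigenvalues of the matrix $(t^{|i-j|})$ lie between $(1-|t|)/(1+|t|)$ and its reciprocal. By (3.5), $\phi_k\asymp1/k$ on the negative part of the spectrum. Therefore
$$M_k(f)\asymp\langle f,(I+k(I-P))^{-1}f\rangle_\pi=\sup_{g\in L^2(\pi)}\big\{2\pi(fg)-\pi(g^2)-k\mathcal E(g)\big\}.\tag{4.1}$$

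We claim that
$$\pi(g^2)+k\mathcal E(g)\asymp\inf_{u\in H^1(\pi)}\big\{\pi(u^2)+k\pi(|\nabla u|^2)+\pi\big((1+ka)(g-u)^2\big)\big\}.\tag{4.2}$$
The left side is at most $C_\theta$ times the right side, by Proposition 3.1. Conversely, let $u$ attain $\mathcal K(g)$. The terms on the right that contain $k$ add up to $k\mathcal K(g)\le C_\theta k\mathcal E(g)$. By (2.6),
$$\pi(u^2)\le C_\theta\{\pi(g^2)+\mathcal K(g)\},$$
and the same bound follows for $\pi((g-u)^2)$. This proves (4.2).

Multiplying the quadratic form in (4.1) by a constant divides the supremum by that constant, so we may insert (4.2). The functions $u$ and $g-u$ can then be optimized separately, which gives
$$M_k(f)\asymp\langle f,(I+k\mathcal L)^{-1}f\rangle_\pi+\pi\big(f^2/(1+ka)\big).$$
Finally, $M_k^{\rm L}(f)=\langle f,\phi(k\mathcal L)f\rangle_\pi$ with $\phi(s)=2(s-1+e^{-s})/s^2$, and $1\le(1+s)\phi(s)\le2$. □

*Proof of Corollary* 1.1. Multiply the inequalities of Theorem 1.1 by $k$ and let $k\to\infty$, using monotone convergence in the holding term. The fourth-moment bound follows from (2.6) and the Cauchy–Schwarz inequality. A stationary, ergodic, reversible chain satisfies the CLT for every square-integrable function of finite asymptotic variance [9]. □

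For Theorem 1.2 we need the following lemma, which is proved in Appendix B.

**Lemma 4.1.** *For every grid cube $G$ of side $1$, the measure $\pi(\cdot\mid G)$ satisfies a Poincaré inequality with a universal constant.*

*Proof of Theorem* 1.2. For centred $r\in L^2(\pi)$, let
$$\mathcal V(r)=\sup_{g\in L^2(\pi)}\{2\pi(rg)-\mathcal E(g)\}=\int\frac{\zeta_r(dt)}{1-t}.$$
Since $\sigma_\pi^2(r)=\int\frac{1+t}{1-t}\,\zeta_r(dt)$, (3.5) gives $\mathcal V(r)\asymp\sigma^2_\pi(r)$. It is enough to show that one update contracts $\mathcal V$.

Suppose $\mathcal V(r)<\infty$. Then $\pi(r^2/a)<\infty$ by (1.3), so the supremum may equally be taken over $L^2(\nu)$.

Let $\mathcal V_\ell$ be the supremum restricted to step functions on $\mathbb G_\ell$. On these functions $\mathcal E$ is the Dirichlet form of $Q$. The matrix $Q$ is irreducible because $P$ is ergodic. The finite Poisson equation therefore has a solution $\hat r$, and
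$$\mathcal V_\ell=\pi(r\hat r)=\mathcal E(\hat r).$$
As $\ell\to\infty$, $\mathcal V_\ell$ increases to the supremum $\mathcal V_\infty$ over all functions in $L^2(\pi)$ that are constant on grid cubes. Take $\ell$ so large that $\mathcal V_\ell\ge\mathcal V_\infty/2$.

Given $g\in L^2(\pi)$, let $u$ attain $\mathcal K(g)$, and let $\tilde u$ be its $\pi$-average on each grid cube. Lemma 4.1 gives $\pi((u-\tilde u)^2)\le C\pi(|\nabla u|^2)$. Since $\mathcal E(\tilde u)\le2\mathcal E(g)+4\nu((g-\tilde u)^2)$, Proposition 3.1 gives
$$\mathcal E(\tilde u)+\nu((g-\tilde u)^2)\le C_\theta\mathcal E(g).$$
This is a stable splitting in the sense of subspace correction methods [23]. Writing $g=\tilde u+(g-\tilde u)$, we get $2\pi(rg)-C_\theta\mathcal E(g)\le\mathcal V_\infty+\pi(r^2/a)$. Hence
$$\mathcal V(r)\le C_\theta\{\mathcal V_\ell+\pi(r^2/a)\}.\tag{4.3}$$

The correction $q=(\hat r+r/a)/4$ lies in $L^2(\nu)$, and in $L^1(\pi)$ by (2.6). It satisfies
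$$\mathcal E(q)\le\tfrac18\{\mathcal V_\ell+2\pi(r^2/a)\}\le\tfrac14\{\mathcal V_\ell+\pi(r^2/a)\}=\pi(rq).$$
The new residual $r'=r-a(I-J)q$ is centred and lies in $L^2(\pi)$. For every $g$,
$$2\pi(r'g)-\mathcal E(g)=\{2\pi(r(g+q))-\mathcal E(g+q)\}-\{2\pi(rq)-\mathcal E(q)\}.$$
By (4.3), $\mathcal V(r')\le\mathcal V(r)-\pi(rq)\le(1-C_\theta^{-1})\mathcal V(r)$. Induction on $n$ finishes the proof. □

## 5. Applications

Each target below has the form (1.2) with $m=1$. We take $T=(c_0/L)^{1/2}$ and $K=\lceil d^{1/4}\rceil$. By Proposition 1.1(ii), the constants in Theorems 1.1 and 1.2 are then universal.

### 5.1. Bayesian logistic regression

Let $U(x)=\frac12x^\top\Sigma x+\sum_i\log(1+e^{-b_i\cdot x})$ with $\Sigma\succeq\lambda I$, $\lambda>0$. Put $\beta=\|\sum_ib_ib_i^\top\|$. Then (1.2) holds with $A_i=b_i^\top/\sqrt\beta$ and $L=\|\Sigma\|+\beta$. Strong convexity gives $\sigma^2_{\rm L}(f)\le2\pi(\bar f^2)/\lambda$. Therefore
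$$\sigma_\pi^2(f)\le\frac{CL}{c_0\lambda}\,\pi(\bar f^4)^{1/2},$$
at a cost of $O(d^{1/4})$ gradient evaluations per iteration and with no logarithmic factors.

### 5.2. Two-component mixture of Gaussians

Let $\pi=p\,\mathcal N(b_1,I_d)+(1-p)\,\mathcal N(b_2,I_d)$, as in [20], and put $\beta=|b_1-b_2|>0$. Then (1.2) holds with one term, namely $A_1=(b_1-b_2)^\top/\beta$ and $u_1(t)=-\log(1+ce^{\beta t})$ for some $c>0$. We may take $L=1+\beta^2$. Thus Theorem 1.1 gives the order of the error both before and after the chain mixes between the modes. The contraction factor in Theorem 1.2 does not depend on $p$, $\beta$ or $d$.

### 5.3. Lattice models

On a graph with $d$ vertices and bounded degree, let
$$U(x)=\sum_iV(x_i)+\sum_{i\sim j}W(x_i-x_j).$$
Assume that $e^{-U}$ is integrable and that $V,W\in C^4$ have bounded derivatives of orders two to four. Then (1.2) holds with $L$ independent of $d$. No high-temperature condition is involved.

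For observables of bounded kurtosis, Corollary 1.1 shows that the autocorrelation time $\sigma_\pi^2(f)/\pi(\bar f^2)$ has the same order as $1+\sigma_{\rm L}^2(f)/\pi(\bar f^2)$, uniformly in the volume. For such observables, MHMC with these parameters slows down at a phase transition at the same rate as the diffusion.

## 6. Discussion

For bounded Hessians and short trajectories, the error of MHMC has two sources: the slowness of the Langevin diffusion and the time spent at points of low acceptance. Up to constants, the two contributions add.

This also bears on the control variates $\mathcal L\varphi$, which need no integrals against $P$. Brosse et al. [5] choose $\varphi$ by minimizing $\sigma^2_{\rm L}(f-\mathcal L\varphi)$. Under Assumption 1.1, (1.3) shows what to add to that criterion at a fixed step size. Over any family of $\varphi$, minimizing the middle expression of (1.3) for $f-\mathcal L\varphi$ gives a variance within a factor $C_\theta$ of the best one for MHMC.

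Three restrictions remain. Some bound on $T$ is necessary, because leapfrog orbits for Gaussian targets can be periodic, but we have not found the largest possible $c_0$. Theorem 1.1 concerns a stationary start. Theorem 1.2 bounds the number of updates, but not the number of cells or the cost of evaluating $P\tilde f_n$.

## Appendix A. Proof of Proposition 1.1

Let $\mathsf V$ be a $C^1$ vector field on $\mathbb R^{2d}$ with $|\mathsf V|^2\le\mathsf V\cdot\nabla H$. For $\psi\in C_c^1$, integration by parts gives $\mu(\psi^2\,\mathsf V\cdot\nabla H)=\mu(\psi^2\operatorname{div}\mathsf V)+2\mu(\psi\,\mathsf V\cdot\nabla\psi)$. By Young's inequality,
$$\mu(\psi^2\,\mathsf V\cdot\nabla H)\le2\mu(\psi^2\operatorname{div}\mathsf V)+4\mu(|\nabla\psi|^2).\tag{A.1}$$

(i) Taking $\mathsf V=\nabla H$ gives
$$\mu(|\nabla H|^2\psi^2)\le4d\,\mu(\psi^2)+4\mu(|\nabla\psi|^2).\tag{A.2}$$
The claim follows from Lemma 2.1, because $C\varepsilon^2\le c_0$ for small $c_0$.

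(ii) After rescaling, the derivatives of $u_i$ of orders two to four are bounded by $\varepsilon$. Let $\hat A_i=\operatorname{diag}(A_i,A_i)$, and define
$$Z_i=|\hat A_i\nabla H|,\qquad\eta(Z)=\frac{h^4Z^4}{1+h^4Z^4},\qquad B^2=h^4|\nabla H|^2+\sum_iZ_i^2\eta(Z_i).$$
The condition on the $A_i$ gives $\sum_iZ_i^2\le|\nabla H|^2$ and $|\sum_iA_i^\top p_i|^2\le\sum_i|p_i|^2$ for all vectors $p_i$.

*Step 1: an inequality for $B$.* Take $\mathsf V=\sum_i\eta(Z_i)\hat A_i^\top\hat A_i\nabla H$. Then $|\mathsf V|^2\le\sum_iZ_i^2\eta(Z_i)=\mathsf V\cdot\nabla H$.

Put $n_i=\|A_i\|_{\rm HS}^2$, so that $n_i\le m$ and $\sum_in_i\le d$. Since $\|\nabla^2H\|\le1$ and $Z\eta'(Z)\le4\eta(Z)$,
$$2\operatorname{div}\mathsf V\le12\sum_in_i\eta(Z_i)\le\tfrac12\sum_iZ_i^2\eta(Z_i)+Cm^2h^4d.$$
For the last inequality, separate the cases $Z_i^2\ge24m$ and $Z_i^2<24m$. Now (A.1) and (A.2) yield
$$\mu(B^2\psi^2)\le Cm^2h^4d\,\mu(\psi^2)+C\mu(|\nabla\psi|^2).\tag{A.3}$$

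*Step 2: local errors.* We have $R(x;p)=\sum_iA_i^\top R_{(i)}(A_ip)$, where $R_{(i)}$ is the first-order Taylor remainder of $\nabla u_i$ at $A_ix$. Put $\beta_i=\min\{Z_i,\ h^2(Z_i^2+Z_i^3)\}$. Considering $Z_i\le1$ and $Z_i>1$ separately shows that $\sum_i\beta_i^2\le CB^2$.

If $|p|\le2hZ_i$, then $|R_{(i)}(p)|\le C\varepsilon\min\{hZ_i,h^2Z_i^2\}\le C\varepsilon\beta_i$.

For $p_\pm=A_i(\pm hv-h^2\nabla U(x)/2)$, the quadratic Taylor terms of $R_{(i)}(p_\pm)$ differ by $\frac12\nabla^3u_i[p_+-p_-,\,p_++p_-]$. This has size at most $\varepsilon h^3Z_i^2$, and the next remainders are at most $C\varepsilon h^3Z_i^3$. Together with the bound $C\varepsilon hZ_i$, this gives $|R_{(i)}(p_+)-R_{(i)}(p_-)|\le C\varepsilon h\beta_i$. Consequently,
$$|R_j^\pm|+\sup_{0\le s\le h}|R(x_j;sv_j)|\le C\varepsilon B(z_j),\qquad|R_j^+-R_j^-|\le C\varepsilon hB(z_j).$$

Next compare one leapfrog step from $z$ with the exact solution $(x(s),v(s))$. For $s\le h$ we have $|x(s)-x-sv|\le Ch^2|\nabla H|$. Hamilton's equations in integral form give $|x_1-x(h)|\le C\varepsilon h^3|\nabla H|$ and
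$$v_1-v(h)=\int_0^hR(x;sv)\,ds-\tfrac h2R(x;hv)+O(\varepsilon h^3|\nabla H|).$$
The one-step error is thus at most $C\varepsilon hB(z)$. The exact flow is $C$-Lipschitz up to time $1$, so these errors can be summed. Together with (2.2), we obtain
$$|\Phi-\Theta|\le C\varepsilon h\sum_{j<K}B(z_j),\qquad|\nabla\Delta_n|\le C\varepsilon\Big(B(z_0)+B(z_n)+h\sum_{j<n}B(z_j)\Big).\tag{A.4}$$

*Step 3: transport along the trajectory.* Fix $\psi\in C_c^\infty$ and let $S=\max_{j\le K}\mu(B(z_j)^2\psi^2)$, which is finite. Define $\psi_j$ by $\psi_j(z_j)=\psi(z)e^{\Delta_j(z)/2}$. Volume preservation gives
$$\mu(\psi_j^2)=\mu(\psi^2),\qquad\mu(B^2\psi_j^2)=\mu(B(z_j)^2\psi^2).$$
By Lemma 2.1 and (A.4),
$$\mu(|\nabla\psi_j|^2)\le C\mu(|\nabla\psi|^2+\psi^2|\nabla\Delta_j|^2)\le C\mu(|\nabla\psi|^2)+C\varepsilon^2S.$$
Apply (A.3) to each $\psi_j$ and absorb $C\varepsilon^2S$. Using (A.4) once more,
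$$\mu(\mathfrak e^2\psi^2)\le C\varepsilon^2S\le C\varepsilon^2m^2h^4d\,\mu(\psi^2)+C\varepsilon^2\mu(|\nabla\psi|^2).$$
Here $C\varepsilon^2\le c_0$, and $\varepsilon h^2$ equals $Lh^2$ in the original units. □

## Appendix B. Proof of Lemma 4.1

We adapt Helffer's argument, in the form given by Ledoux [11]. Translate so that $G=[0,1)^d$. Fix a smooth convex function $W\ge0$ that vanishes exactly on $[0,1]$, with $W''$ bounded and $W''\ge1$ outside $[-1,2]$. For $n\ge1$, let $\pi_n$ and $\mathcal L_n$ correspond to the potential $U_n=U+n\sum_iW(x_i)$.

Fix also a bounded smooth function $b$ with $b''\ge1/2$ on $[-1,2]$ and $b''\ge-1/2$ everywhere. Adding $b$ to the restriction of $U_n$ to any coordinate line gives a potential with second derivative at least $1/4$. By the Bakry–Émery criterion and the Holley–Stroock perturbation principle [2], all one-dimensional conditional laws of $\pi_n$ have spectral gap at least a universal $\lambda>0$.

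For $u\in C_c^\infty$, the one-dimensional Bochner identity therefore gives
$$\pi_n\big((\partial_i^2u)^2+\partial_i^2U_n\,(\partial_iu)^2\big)\ge\lambda\,\pi_n((\partial_iu)^2).$$
The off-diagonal part of $\nabla^2U_n$ has norm at most $2\varepsilon$. Summing over $i$, we get
$$\pi_n((\mathcal L_nu)^2)=\pi_n\big(\|\nabla^2u\|_{\rm HS}^2+\nabla u\cdot\nabla^2U_n\nabla u\big)\ge(\lambda-2\varepsilon)\,\pi_n(|\nabla u|^2).$$
Since $C_c^\infty$ is a core for $\mathcal L_n$, the Poincaré constant of $\pi_n$ is at most $2/\lambda$ when $c_0\le\lambda/4$. As $n\to\infty$, $\pi_n$ converges to $\pi(\cdot\mid G)$ in total variation. The inequality passes to the limit for $u\in C_c^\infty$, and then to all Sobolev functions by density. □
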